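# POLYNOMIAL RATES IN SUPERSMOOTH DECONVOLUTION OF DENSITIES WITH UNKNOWN SINGULARITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density $g$ is to be estimated from $n$ observations with density $q*g$, where $q$ is known and supersmooth of order $\beta$. We assume that $g$ is supersmooth of order $\nu$ between at most $S\ge1$ unknown points, at which it may have jumps or kinks. These points may be arbitrarily close together. If $\nu>\beta$, the minimax mean integrated squared error is $n^{-2/4^S+o(1)}$. If $\nu\le\beta$, it lies between two bounds of the form $\exp\{-c(\ln n)^{\nu/\beta}\}$, so it is still polynomial when $\nu=\beta$. One estimator attains these rates given only an upper bound on $S$. On the same classes, no linear estimator converges faster than $(\ln n)^{-1/\beta}$. The lower bounds use a mild condition on the derivative of the characteristic function of $q$. Normal and Cauchy errors are covered.

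*AMS subject classifications.* Primary 62G07; secondary 62G20, 42A38.

*Key words and phrases.* Deconvolution, supersmooth errors, change points, minimax rate, moment problem.

## 1. Introduction

Suppose that we observe

$$X_i=\theta_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where all the variables on the right are independent, the $\theta_i$ have an unknown density $g$, and the $\varepsilon_i$ have a known density $q$. We consider supersmooth errors, whose characteristic function decays like $\exp(-B|\omega|^\beta)$. Over Hölder and Sobolev classes, $g$ can then be estimated only at a logarithmic rate [Carroll and Hall (1988), Fan (1991, 1993)].

Pensky and Vidakovic (1999) asked for which densities one can do better. They showed that a Meyer wavelet estimator adjusts by itself to a supersmooth $g$, and converges polynomially if the order of smoothness of $g$ is at least $\beta$. Their rates were improved by Butucea and Tsybakov (2008), Comte, Rozenholc and Taupin (2006) and Lacour (2006). Kim and Sen (2026) obtained polynomial rates for a likelihood method when $g$ is a normal mixture.

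All of these fast rates require $g$ to be infinitely differentiable on the whole line. This excludes the uniform, exponential, double-exponential and truncated normal densities. Wavelets are usually chosen because they cope with isolated singularities. Under supersmooth errors, however, a single jump brings the wavelet and Fourier estimators above back to a logarithmic rate. A known compact support improves the Sobolev rates but leaves them logarithmic [Meister (2007)].

We show that this loss can be avoided. Let $g$ be supersmooth of order $\nu$ between at most $S\ge1$ unknown points, called knots. We assume neither a separation between the knots nor a lower bound on the size of the singularities. Under the conditions (2.1) and (2.2) on $q$, we obtain the following.

1. If $\nu>\beta$, the minimax mean integrated squared error (MISE) is $n^{-2/4^S+o(1)}$. The exponents are $1/2,\ 1/8,\ 1/32,\dots$, whatever the error law.
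2. If $\nu\le\beta$, minus the logarithm of the minimax MISE is of order $(\ln n)^{\nu/\beta}$. This is the same order as without singularities.
3. One estimator, which needs only $q$ and a bound on $S$, attains both rates.
4. Linear estimators cannot converge faster than $(\ln n)^{-1/\beta}$ on these classes. On $L_2$-bounded classes closed under mixing of translates, global supersmoothness is necessary for a polynomial rate.

For example, under normal errors the same nonparametric estimator recovers the exponential and the double-exponential density with MISE at most $n^{-1/2+o(1)}$.

The closest statistical results concern change points. Neumann (1997) estimated the location of one jump under ordinary smooth errors. Boysen, Bruns and Munk (2009) and Frick, Hohage and Munk (2014) obtained polynomial rates in inverse regression, also for very smooth kernels, when the signal is a fixed step function or has parametric pieces. Here the pieces are infinite-dimensional and the bounds are uniform.

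In numerical analysis, piecewise analytic functions are recovered from Fourier data when the knots are known [Gottlieb and Shu (1997), Adcock, Hansen and Shadrin (2014)]. Unknown knots are treated by Batenkov and Yomdin (2012) and Batenkov (2015), for finite smoothness and with separated jumps of nonnegligible size. Our main tool is a stability inequality that needs none of these restrictions on the knots. To my knowledge, this inequality and the exponent $2/4^S$ are new.

Section 2 states the inequality and constructs the estimator. Section 3 gives the upper and lower bounds, and Section 4 treats linear estimators. Examples and a discussion follow in Sections 5 and 6. All proofs are in the Appendix.

## 2. Piecewise supersmooth densities and construction of the estimator

Write $\tilde f(\omega)=\int e^{-i\omega x}f(x)\,dx$, and let $\|f\|_p$ be the norm in $L_p(\mathbb R)$. For the upper bounds we assume only that

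$$|\tilde q(\omega)|\ge A_1\exp(-B_1|\omega|^\beta),\qquad \omega\in\mathbb R. \tag{2.1}$$

For the lower bounds we assume that $\tilde q$ is continuously differentiable away from zero and that

$$|\tilde q(\omega)|+\min(1,|\omega|)\,|\tilde q'(\omega)|\le A_2\exp(-B_2|\omega|^\beta),\qquad\omega\ne0. \tag{2.2}$$

All the constants are positive. Both conditions hold for the symmetric stable law of index $\beta\in(0,2]$.

For $0<\nu\le\infty$ and $A,M>0$, let $\mathcal P_S=\mathcal P_S(\nu,A,M)$ be the class of densities $g$ that are infinitely differentiable outside some set of at most $S$ points and satisfy there

$$|g^{(k)}(x)|\le A\,M^k\,(k!)^{1/\nu},\qquad k=0,1,2,\dots. \tag{2.3}$$

The case $\nu=1$ corresponds to piecewise analytic densities. A supersmooth class in the sense of Pensky and Vidakovic (1999), on which $\int|\tilde g|^2\exp(2\varrho|\omega|^\nu)\,d\omega$ is bounded, lies in $\mathcal P_0(\nu,A,M)$ for suitable $A$ and $M$. This follows from the Cauchy–Schwarz inequality and Stirling's formula.

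The estimator rests on the following deterministic result. It says that a piecewise smooth function is controlled by its low frequencies, wherever its knots are.

**Theorem 1.** *Let $K\ge2$ and $\tau=2^{2-K}$. There is a constant $C_0\ge1$, depending only on $K$, with the following property. Let $N\ge1$ be an integer, let $U,L\ge1$, and put $\Lambda=10e^{2L+1}$. Let $F$ be a real function with $\|F\|_1\le1$ which, outside a set of at most $K$ points, is $N$ times continuously differentiable and satisfies $|F^{(k)}|\le U^k$ for $0\le k\le N$. Then*

$$\|F\|_2^2\le\Lambda\sqrt U\,C_0^N\Big(\|\tilde F\|_{L_2[-\Lambda U,\Lambda U]}+e^{-LN}\Big)^{\tau}. \tag{2.4}$$

Let $\hat p(\omega)=n^{-1}\sum_{l}e^{-i\omega X_l}$, and set

$$T_n=(\ln n)^{1/\beta},\qquad t_n=(T_n/n)^{1/2}\ln n.$$

We call a density $f$ *consistent with the data* if

$$\|\tilde q\tilde f-\hat p\|_{L_2[-T_n,T_n]}\le t_n. \tag{2.5}$$

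Let $\mathcal K(s,N,U)$ be the set of densities $f$ which, outside some set of at most $s$ points, are $N$ times continuously differentiable and satisfy $|f^{(k)}|\le U^k\ln n$ for $0\le k\le N$.

Fix a bound $\bar S\ge1$ on the number of knots. Take $\tau$ and $C_0$ from Theorem 1 with $K=2\bar S$, and define

$$\bar L=(1+\ln C_0)/\tau,\qquad \bar\Lambda=10e^{2\bar L+1},\qquad b=\min\{1,(4B_1)^{-1/\beta}\}/\bar\Lambda. \tag{2.6}$$

Put $N_n=\lceil\ln n\rceil$, $U_1=(\ln n/\ln\ln n)^{1/\beta}$ and $U_2=bT_n$. For large $n$ we have $1\le U_1\le U_2$, and so

$$
\begin{aligned}
&\mathcal K(0,N_n,U_1)\subset\mathcal K(1,N_n,U_1)\subset\dots\subset\mathcal K(\bar S,N_n,U_1)\\
&\qquad\subset\mathcal K(\bar S,N_n,U_2)\subset\mathcal K(\bar S,N_n-1,U_2)\subset\dots\subset\mathcal K(\bar S,1,U_2).
\end{aligned} \tag{2.7}
$$

To ensure measurability, fix an $L_1$-dense sequence in each of these sets. Find the first set in (2.7) whose sequence contains a density consistent with the data, and let $\hat g_n$ be the first such density. If there is none, put $\hat g_n=0$.

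The principle of choosing the simplest density in a confidence set goes back at least to Donoho (1988). Note that $\hat g_n$ does not depend on $\nu$, $A$, $M$ or the true number of knots.

## 3. Asymptotic behavior of the estimator and the minimax risk

For an estimator $g_n$ and a class $\mathcal G$, let

$$\operatorname{MISE}(g_n)=\mathbf E\|g_n-g\|_2^2,\qquad \mathcal R_n(\mathcal G)=\inf_{g_n}\sup_{g\in\mathcal G}\operatorname{MISE}(g_n).$$

The parameters of the class are fixed as $n\to\infty$.

**Theorem 2.** *Assume (2.1), and let $1\le S\le\bar S$ and $A,M>0$. Then, for large $n$,*

$$\sup_{g\in\mathcal P_S}\operatorname{MISE}(\hat g_n)\le
\begin{cases}
n^{-2/4^S+o(1)},&\text{if }\beta<\nu\le\infty,\\
\exp\{-c(\ln n)^{\nu/\beta}\},&\text{if }0<\nu\le\beta,
\end{cases} \tag{3.1}$$

*where $c>0$ depends on $\bar S$, $\nu$, $M$, $\beta$ and $B_1$.*

**Theorem 3.** *Assume (2.2), and let $S\ge1$ and $A,M>0$. For every $0<\nu\le\infty$,*

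$$\mathcal R_n(\mathcal P_S)\ge n^{-2/4^S-o(1)}. \tag{3.2}$$

*If $\nu\le\beta$, there is also a constant $C$, not depending on $S$, such that for large $n$*

$$\mathcal R_n(\mathcal P_S)\ge\exp\{-C4^{-S}(\ln n)^{\nu/\beta}\}. \tag{3.3}$$

**Corollary 1.** *Under (2.1) and (2.2), for $S\ge1$,*

$$\lim_{n\to\infty}\frac{-\ln\mathcal R_n(\mathcal P_S)}{\ln n}=\frac2{4^S}\quad\text{if }\nu>\beta,
\qquad
-\ln\mathcal R_n(\mathcal P_S)\asymp(\ln n)^{\nu/\beta}\quad\text{if }\nu\le\beta.$$

*In particular, a polynomial rate is attainable if and only if $\nu\ge\beta$.*

The exponent can be understood as follows. The difference of two densities in $\mathcal P_S$ has up to $2S$ knots, and hence up to $2S-1$ bounded pieces. A spike of height one and width $h$ has squared norm $h$ and changes the law of the data by an amount of order $h$. Next to it, place a much longer, but still short, polynomial piece that cancels many of its moments. With bounded coefficients, this reduces the effect on the data to nearly $h^2$.

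Each further piece, placed on a new scale, nearly squares the effect again. With $2S-1$ pieces the effect is nearly $h^{2^{2S-2}}$, and equating this with $n^{-1/2}$ gives $h=n^{-2/4^S}$. Lemma 3 makes this construction precise, and Lemma 2 shows that no configuration is worse.

For comparison, a mixing distribution with $S$ atoms can be estimated in the Wasserstein distance at the rate $n^{-1/(4S-2)}$ [Heinrich and Kahn (2018), Wu and Yang (2020)]. There the order of cancellation grows linearly in $S$. Here it grows exponentially.

## 4. Linear estimators and classes closed under mixing

Call a class $\mathcal G$ *closed under mixing* if $g*\mu\in\mathcal G$ for every $g\in\mathcal G$ and every probability measure $\mu$. Sobolev, Hölder and supersmooth balls of densities have this property, whereas $\mathcal P_S$ with $S\ge1$ does not. Put

$$H(T)=\sup_{g\in\mathcal G}\int_{|\omega|>T}|\tilde g(\omega)|^2\,d\omega.$$

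**Theorem 4.** *Assume (2.1) and (2.2).*

(a) *Let $\mathcal G$ be bounded in $L_2$ and closed under mixing. There are $c,C>0$, depending only on $q$, such that for large $n$*

$$c\,H(CT_n)\le\mathcal R_n(\mathcal G)\le H(cT_n)+n^{-1/2}. \tag{4.1}$$

*Consequently, $\mathcal R_n(\mathcal G)$ decays polynomially if and only if $\sup_{g\in\mathcal G}\int|\tilde g|^2\exp(2\varrho|\omega|^\beta)\,d\omega<\infty$ for some $\varrho>0$.*

(b) *Let $S\ge1$, $0<\nu\le\infty$ and $A,M>0$. There is $c>0$ such that, for large $n$, every estimator of the form $g_n(x)=n^{-1}\sum_lk_n(x,X_l)$ satisfies*

$$\sup_{g\in\mathcal P_S}\operatorname{MISE}(g_n)\ge c\,(\ln n)^{-1/\beta}. \tag{4.2}$$

Part (a) is a converse to the polynomial rates of Pensky and Vidakovic (1999): within classes closed under mixing, their supersmoothness condition cannot be weakened. Part (b) applies to all kernel and linear wavelet estimators with nonrandom tuning. It uses the familiar fact that linear estimators cannot distinguish a class from its convex hull [see Donoho and Johnstone (1998)].

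## 5. Examples

**Example 1.** Let the errors be normal, so that $\beta=2$. The exponential and double-exponential densities belong to $\mathcal P_1$ with $\nu=\infty$. Theorem 2 gives $\operatorname{MISE}(\hat g_n)\le n^{-1/2+o(1)}$ for both.

By contrast, take any estimator whose Fourier transform vanishes outside $[-CT_n,CT_n]$. This includes the wavelet estimator of Pensky and Vidakovic (1999) and the data-driven estimator of Comte, Rozenholc and Taupin (2006). By Parseval's identity, its error is at least of order $(\ln n)^{-1/2}$ for the exponential density, and $(\ln n)^{-3/2}$ for the double-exponential.

The uniform and Epanechnikov densities have $S=2$ and $\nu=\infty$, so for $\bar S\ge2$ the bound is $n^{-1/8+o(1)}$. Half-normal and truncated normal densities have $\nu=2$, and the rate is again a power of $n$. The Pareto density has $\nu=1$, and the bound is $\exp(-c\sqrt{\ln n})$.

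**Example 2.** Let the errors be Cauchy, so that $\beta=1$. The half-normal density is now estimated with MISE at most $n^{-1/2+o(1)}$, and every piecewise analytic class $\mathcal P_S(1,A,M)$ has a polynomial minimax rate. For symmetric stable errors of index $\beta<1$, the minimax MISE over this class is $n^{-2/4^S+o(1)}$.

The rates quoted for individual densities are upper bounds. The estimator makes no use of their parametric form.

## 6. Discussion

Finitely many jumps and kinks do not force logarithmic rates in supersmooth deconvolution. Their cost is a change in the constant of the exponent, and for $\nu>\beta$ we have found this constant exactly.

Several questions remain open. For $\nu\le\beta$, the constants in (3.1) and (3.3) do not match. The lower bounds use colliding knots, so better exponents may hold when the knots are separated. The classes $\mathcal P_S$ exclude fractional power singularities, such as that of a gamma density with noninteger shape. Finally, the results are asymptotic, the constants are large, and $\hat g_n$ is defined by a nonconvex search. We make no claim about its computation or its behavior in small samples.

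## APPENDIX

We begin with four lemmas. Call a polynomial *admissible* if it equals $\pm\prod_j(x-z_j)$ with all $z_j\in[-1,1]$. The empty product is allowed.

**Lemma 1.** *Let $G$ be a polynomial of degree at most $d$.*

(a) *If $I$ is an interval with midpoint $x_0$, and $z\in\mathbb C$ satisfies $|z-x_0|\le y|I|/2$, then*
$$|G(z)|\le(d+1)^2(2y+1)^d\,|I|^{-1}\int_I|G|.$$

(b) *If an admissible polynomial $W$ divides $G$, then*
$$\max_{|z|\le2}|G/W|\le\max_{|z|=2}|G|\le2^d\max_{|z|\le1}|G|.$$

**Proof.** For (a), expand $G$ in the Legendre polynomials of $I$. The $k$th coefficient is at most $(2k+1)|I|^{-1}\int_I|G|$ in modulus. By Laplace's integral formula, the $k$th polynomial is at most $(2y+1)^k$ in modulus at $z$.

For (b), note that $|W|\ge1$ on $|z|=2$, and apply the maximum principle to $G/W$ and to $z^dG(1/z)$. □

Testing a function against a polynomial with the same sign changes is a classical device [Karlin and Studden (1966)]. Matching all the sign changes is too expensive when the pieces are short. The next lemma selects which of them to match.

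**Lemma 2.** *Let $I_1,\dots,I_r$ be disjoint subintervals of $[-1,1]$, and let $f=\sum_iP_i\mathbf 1_{I_i}$. Suppose that the $P_i$ are real polynomials of degree at most $D$, where $D\ge1$, and that $\max_{|z|\le1}|P_i(z)|\le1$. Then there is an admissible polynomial $Q$ of degree at most $r(D+1)$ such that*

$$\int\chi fQ\ \ge\ \Big(C^{-D}\int_{I_1}f^2\Big)^{2^{r-1}} \tag{A.1}$$

*for every measurable $\chi$ with $\mathbf 1_{I_1}\le\chi\le1$. The constant $C$ depends only on $r$.*

**Proof.** If $\int_{I_1}f^2=0$, choose $Q$ with $fQ\ge0$ almost everywhere. Otherwise, let $x_0$ be the midpoint of $I_1$, and put

$$d=r(D+1),\quad \lambda=\frac{4^{-d}}{2r},\quad \rho_1=\frac{|I_1|}2,\quad J=\{|x-x_0|\le\rho_1/2\},\quad m(Q)=\int_JfQ.$$

Suppose that $W$ is admissible of degree at most $d$, that $W(x_0)>0$, and that all its roots are at distance at least $\rho\ge\rho_1$ from $x_0$. Comparing linear factors gives

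$$|W(x)|\le2^dW(x_0)\ \text{ if }|x-x_0|\le\rho,\qquad W(x)\ge2^{-d}W(x_0)\ \text{ if }x\in J. \tag{A.2}$$

*The construction.* Let $Q_1$ be the admissible polynomial whose roots are the sign changes of $P_1$ in the interior of $I_1$, with its sign chosen so that $fQ_1\ge0$ on $I_1$. Lemma 1(b) gives $|P_1|\le2^D|Q_1|$ on $[-1,1]$. Together with Lemma 1(a) for $P_1^2$, this yields

$$m(Q_1)\ge2^{-D}\int_JP_1^2\ge C^{-D}\int_{I_1}f^2. \tag{A.3}$$

Declare $I_1$ *treated*. At stage $j$ we have a polynomial $Q_j$, whose roots lie in the closures of the treated intervals, and a radius $\rho_j$. Let $G_j(\rho)$ be the part of the untreated intervals that lies in $\{\rho_j<|x-x_0|\le\rho\}$.

If $\int_{G_j(\infty)}|fQ_j|\le\lambda m(Q_j)$, stop, and put $Q=Q_j$ and $\rho_{j+1}=\infty$. Otherwise choose $\rho_{j+1}\in(\rho_j,2]$ such that

$$\int_{G_j(\rho_{j+1})}|fQ_j|=\lambda m(Q_j). \tag{A.4}$$

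Some untreated interval $I_i$ carries at least the fraction $1/r$ of this integral. Declare it treated, and let $I_i'=\{x\in I_i:|x-x_0|>\rho_{j+1}\}$.

If $I_i'$ is empty, put $W^0=W_j=1$. If not, let $W^0$ be the monic polynomial whose roots are the sign changes of $P_i$ in the interior of $I_i'$. Let $z$ be the endpoint of $I_i'$ nearest to $x_0$, so that $|z-x_0|=\rho_{j+1}$. The function $fQ_jW^0$ has constant sign on $I_i'$. Hence one of the polynomials $\pm W^0$ and $\pm(x-z)W^0$, which we call $W_j$, satisfies

$$W_j(x_0)>0,\qquad fQ_jW_j\ge0\ \text{ on }I_i'.$$

Put $Q_{j+1}=Q_jW_j$. There are at most $r-1$ such steps, so $\deg Q\le d$.

*Signs are preserved.* If $I_i'$ is nonempty, then $W_j\ge0$ on the half-line that starts at $z$ and contains $x_0$. This half-line contains every interval treated earlier. Indeed, such an interval meets $\{|x-x_0|\le\rho_{j+1}\}$, whereas $I_i$ extends beyond that set. So if the two lie on the same side of $x_0$, the earlier one is the nearer.

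It follows that the final product $fQ$ is nonnegative on $I_1$ and on all the sets $I_i'$. Up to a null set, the rest of the support of $f$ is covered by the sets $G_j=G_j(\rho_{j+1})$, of which there are at most $r$.

*Each step costs one squaring.* The roots of $W^0$ are at distance at least $\rho_{j+1}$ from $x_0$. Hence, by Lemma 1(b), for $x\in I_i$ with $|x-x_0|\le\rho_{j+1}$,

$$|P_i(x)|\le2^D|W^0(x)|\le4^D|W^0(x_0)|.$$

These points form a set of length at most $\rho_{j+1}$, and $|Q_j|\le2^d$ on $[-1,1]$. Therefore (A.4) gives

$$\lambda m(Q_j)/r\le2^d4^D\rho_{j+1}|W^0(x_0)|\le2^{d+1}4^DW_j(x_0).$$

By (A.2),

$$m(Q_{j+1})\ge2^{-d}W_j(x_0)\,m(Q_j)\ge C^{-D}m(Q_j)^2.$$

Iterating at most $r-1$ times and using (A.3), we obtain, with a larger $C$,

$$m(Q)\ge2\Big(C^{-D}\int_{I_1}f^2\Big)^{2^{r-1}}.$$

*The unmatched sets are harmless.* Write $Q=Q_jW$, where all roots of $W$ are at distance at least $\rho_{j+1}$ from $x_0$. By (A.2), and by (A.4) or the stopping rule,

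$$\int_{G_j}|fQ|\le2^dW(x_0)\,\lambda m(Q_j)\le4^d\lambda\,m(Q)=\frac{m(Q)}{2r}.$$

Thus the negative part of $fQ$ has integral at most $m(Q)/2$. Since $\chi=1$ on $J$, we conclude that $\int\chi fQ\ge m(Q)/2$. □

**Lemma 3.** *Let $r\ge1$ and $0<\eta<1$. There are an integer $\kappa\ge0$ and constants $a>0$, $C>0$ and $\gamma\ge\max\{1,(1-\eta)2^{r-1}\}$ with the following property. For all small $h>0$ there is a function $f$, supported on $[0,h^a]$, such that:*

(i) *$[0,h^a]$ is divided into $r$ intervals, on each of which $f$ is a polynomial of degree at most $\kappa$ with coefficients bounded by $C$;*

(ii) *$f=1$ on $(0,h)$;*

(iii) *for every smooth $\varphi$,*
$$\Big|\int f\varphi\Big|\le Ch^\gamma\max_{k\le\kappa}\ \max_{[0,h^a]}|\varphi^{(k)}|.$$

**Proof.** For $r=1$ take $f=\mathbf 1_{(0,h)}$, with $\kappa=0$ and $a=\gamma=1$.

Suppose that $f$ has been constructed with $r$ pieces and parameters $\kappa,a,\gamma$. Choose $D\ge\kappa$ so large that $a'=\gamma/(D+\kappa+1)<a$. Put $\ell=h^{a'}$ and $I=(h^a,\ell)$. For small $h$ we have $\ell/2\le|I|\le\ell$.

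Let $L_0,\dots,L_D$ be the orthonormal Legendre polynomials of $I$. On $[0,\ell]$ they satisfy $|L_j^{(k)}|\le C\ell^{-1/2-k}$. Define

$$P=-\sum_{j=0}^D\Big(\int fL_j\Big)L_j,\qquad f_1=f+P\mathbf 1_I.$$

By (iii), $|\int fL_j|\le Ch^\gamma\ell^{-1/2-\kappa}$. Hence

$$|P^{(k)}|\le Ch^\gamma\ell^{-1-\kappa-k}\quad\text{on }[0,\ell],\qquad k\le D.$$

Since $h^\gamma=\ell^{D+\kappa+1}$, the coefficients of $P$ are bounded.

The function $f_1$ is orthogonal to all polynomials of degree at most $D$. In $\int f_1\varphi$ we may therefore replace $\varphi$ by its Taylor remainder at zero. For $k\le\kappa$, the $k$th derivative of this remainder is at most $\ell^{D+1-k}\max_{[0,\ell]}|\varphi^{(D+1)}|$ on $[0,\ell]$. Using (iii) for $f$ and the bound on $P$, we get

$$\Big|\int f_1\varphi\Big|\le Ch^\gamma\ell^{D+1-\kappa}\max_{[0,\ell]}|\varphi^{(D+1)}|.$$

So $f_1$ has $r+1$ pieces and satisfies (i)–(iii) with parameters $D+1$, $a'$ and

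$$\gamma'=\frac{2\gamma(D+1)}{D+1+\kappa}\ge\gamma.$$

As $D\to\infty$, $\gamma'\to2\gamma$. Taking $D$ large enough at each step proves the lemma. □

Fix a real, even Schwartz function $V$ such that $\tilde V=1$ on $[-1,1]$ and $\tilde V=0$ outside $[-2,2]$. Put $V_T(x)=TV(Tx)$.

**Lemma 4.** *Under (2.2), there is a constant $C_1$, depending only on $q$, such that $T=C_1T_n$ satisfies $\|q-q*V_T\|_1\le1/(2n)$ for large $n$.*

**Proof.** The function $u=q-q*V_T$ has Fourier transform $\tilde q(\omega)\{1-\tilde V(\omega/T)\}$, which vanishes on $[-T,T]$. By the Cauchy–Schwarz inequality and (2.2), for $T\ge1$,

$$\|u\|_1\le C(\|\tilde u\|_2+\|\tilde u'\|_2)\le C\exp(-B_2T^\beta/2).\qquad\square$$

**Proof of Theorem 1.** In this proof $C$ depends only on $K$. Put

$$\delta=\Lambda\sqrt U\big(\|\tilde F\|_{L_2[-\Lambda U,\Lambda U]}+e^{-LN}\big),\qquad \ell=\frac{N}{2e^{L+1}U}.$$

Since $\|F\|_2^2\le1$, we may assume that $\delta<1$. It then suffices to show that $\|F\|_2^2\le C^N\delta^\tau$. For $x_*\in\mathbb R$ write $F_*(y)=F(x_*+\ell y)$.

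*Test functions.* We use a standard cutoff [Hörmander (1983), Section 1.3]. Let $\chi$ be the convolution of $\mathbf 1_{[-3/4,3/4]}$ with $N$ copies of the uniform density on $[-1/(4N),1/(4N)]$. Then

$$\mathbf 1_{[-1/2,1/2]}\le\chi\le\mathbf 1_{[-1,1]},\qquad|\chi^{(k)}|\le(4N)^k\quad(k\le N).$$

Let $Q$ be admissible of degree at most $(K+1)(N+1)$. Cauchy's estimates give $|Q^{(k)}|\le C^NN^k$ on $[-1,1]$ for $k\le N$. Hence $\psi=\chi Q$ satisfies $\|\psi\|_2\le C^N$ and $\|\psi^{(N)}\|_2\le C^N(5N)^N$.

Split Parseval's identity at the frequency $\Omega=\Lambda U\ell=5e^LN$. Using $\|F\|_2\le1$ and $\ell^{-1/2}\le\Lambda\sqrt U$, we obtain

$$\Big|\int\chi F_*Q\Big|\le\ell^{-1/2}\Big(\|\tilde F\|_{L_2[-\Lambda U,\Lambda U]}\|\psi\|_2+\Omega^{-N}\|\psi^{(N)}\|_2\Big)\le C^N\delta. \tag{A.5}$$

*Polynomial approximation.* The knots of $F$ divide the line into open intervals, which we call pieces. On each piece of $F_*$ that meets $(-1,1)$, take the Taylor polynomial $P$ of degree $N-1$ at some point of the intersection. Since $|F_*^{(k)}|\le(\ell U)^k$,

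$$|F_*-P|\le\frac{(2\ell U)^N}{N!}\le e^{-LN}\le\delta\ \text{ on the intersection},\qquad\max_{|z|\le1}|P|\le e^{2\ell U}\le e^N. \tag{A.6}$$

Call a piece of $F$ *long* if its length is at least $\ell/2$, and *short* otherwise. Unbounded pieces are long, so there are at most $K-1$ short pieces.

*Long pieces.* Any point of a long piece lies in an open subinterval of that piece of length $\ell/2$. Let $x_*$ be the midpoint of this subinterval, which then rescales to $I=(-1/4,1/4)$. Let $f$ be the piecewise polynomial on $[-1,1]$ given by (A.6), and let $P$ be its polynomial on $I$.

There is an admissible $Q$ of degree at most $(K+1)(N+1)$ with $fQ\ge0$ almost everywhere. Apply both parts of Lemma 1 to $G=PQ$, and then use (A.5) and (A.6). This gives

$$\max_I|P|\le\max_{|z|=2}|PQ|\le C^N\int_I|PQ|\le C^N\int\chi fQ\le C^N\delta.$$

Therefore

$$|F|\le C^N\delta\quad\text{on every long piece}. \tag{A.7}$$

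*Short pieces.* Let $x_*$ be the midpoint of a short piece, which then rescales to an interval $I_1\subset[-1/4,1/4]$. Define $f$ on $[-1,1]$ by the polynomials (A.6) on the short pieces and by zero on the long ones. By (A.6) and (A.7), $|F_*-f|\le C^N\delta$ almost everywhere on $[-1,1]$.

Apply Lemma 2 to $e^{-N}f$, with $D=N$ and $r\le K-1$. Together with (A.5), it gives

$$\Big(C^{-N}\int_{I_1}f^2\Big)^{2^{r-1}}\le\int\chi fQ\le C^N\delta.$$

Since $2^{1-r}\ge\tau$ and $\delta<1$, it follows that $\int_{I_1}F_*^2\le C^N\delta^\tau$. As $\ell\le N$, the integral of $F^2$ over each short piece is at most $C^N\delta^\tau$. By (A.7), the long pieces contribute at most $C^N\delta\|F\|_1$. Adding these bounds completes the proof. □

**Proof of Theorem 2.** Let $Z=\|\hat p-\tilde q\tilde g\|_{L_2[-T_n,T_n]}$. We have $\mathbf EZ\le(2T_n/n)^{1/2}$, and changing one observation changes $Z$ by at most $2(2T_n)^{1/2}/n$. McDiarmid's inequality gives, for large $n$,

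$$P(Z>t_n/2)\le\exp\{-(\ln n)^2/64\}.$$

Since $\|\hat g_n-g\|_2^2\le2(A+\ln n)$ always, this event contributes less than any power of $n^{-1}$ to the risk.

Suppose now that $Z\le t_n/2$. Every density close enough to $g$ in $L_1$ satisfies (2.5). Hence $\hat g_n$ belongs to every set in (2.7) that contains $g$. Put $F=(\hat g_n-g)/(2\ln n)$. Then $\|F\|_1\le1$, and (2.1) and (2.5) give

$$\|\tilde F\|_{L_2[-T,T]}\le A_1^{-1}\exp(B_1T^\beta)\,t_n,\qquad T\le T_n. \tag{A.8}$$

By (2.3), $g\in\mathcal K(S,N,U)$ whenever $\ln n\ge A$ and $MN^{1/\nu}\le U$.

Let $\nu>\beta$. For large $n$, both $g$ and $\hat g_n$ lie in $\mathcal K(S,N_n,U_1)$. Fix $\eta\in(0,1)$ and apply Theorem 1 with $K=2S$, $U=U_1$, $N=\lceil\eta\ln n\rceil$ and $L=1/\eta$. Since $\Lambda U_1=o(T_n)$, the bound (A.8) with $T=\Lambda U_1$ is $n^{-1/2+o(1)}$. Also $e^{-LN}\le n^{-1}$. Thus, uniformly over $\mathcal P_S$,

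$$\|\hat g_n-g\|_2^2\le n^{\eta\ln C_0-\tau/2+o(1)},\qquad\tau/2=2/4^S.$$

The constant $C_0$ and the estimator do not depend on $\eta$. Letting $\eta\to0$ proves the first bound in (3.1).

Let $\nu\le\beta$, and put

$$N=\big\lfloor\min\{(U_2/M)^\nu,\ (\ln n)/(5\bar L)\}\big\rfloor\asymp(\ln n)^{\nu/\beta}.$$

For large $n$, both $g$ and $\hat g_n$ lie in $\mathcal K(\bar S,N,U_2)$. By (2.6), the bound (A.8) applies with $T=\bar\Lambda U_2$ and is at most $n^{-1/4+o(1)}\le e^{-\bar LN}$. Theorem 1 with $K=2\bar S$ and $L=\bar L$ now gives

$$\|F\|_2^2\le2\bar\Lambda\sqrt{U_2}\,e^{-N}.$$

Powers of $\ln n$ are negligible compared with $e^{N/2}$, so the second bound follows. □

**Proof of Theorem 3.** We use Le Cam's two-point bound [Tsybakov (2009), Chapter 2]. If the laws of the sample under $g_+$ and $g_-$ are at total variation distance at most $1/2$, then every estimator has MISE at least $\|g_+-g_-\|_2^2/16$ at one of the two densities.

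*The two densities.* Let $w$ be a Schwartz probability density with $w(0)>0$ and with $\tilde w$ supported in $[-M,M]$. Let $g_0$ be the convolution of $w$ with a Cauchy density whose scale is so large that $g_0\le A/2$. Both $g_0$ and $q*g_0$ are bounded below by $c/(1+x^2)$.

For a piecewise polynomial $f$ on $\mathbb R$, put

$$g[f]=g_0+c_0\Big(wf-w\int wf\Big). \tag{A.9}$$

Suppose that $f$ has at most $S$ knots, and that its degrees and coefficients are bounded by given constants. For a sufficiently small $c_0>0$, $g[f]$ is a density and $g[f]\ge g_0/2$. On each piece it coincides with a function that is bounded by $3A/4$ on $\mathbb R$ and has spectrum in $[-M,M]$. Bernstein's inequality then shows that $g[f]\in\mathcal P_S(\infty,3A/4,M)$.

Take $f$ from Lemma 3 with $r=2S-1$, and let $x_1<\dots<x_{2S}$ be its knots. Let $f_+$ agree with $f$ for $x<x_{S+1}$ and continue as the same polynomial for $x\ge x_{S+1}$. Put $f_-=f_+-f$. The knots of $f_+$ are among $x_1,\dots,x_S$, and those of $f_-$ are among $x_{S+1},\dots,x_{2S}$. So $g_\pm=g[f_\pm]$ both belong to $\mathcal P_S$.

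Let

$$F=g_+-g_-=c_0\Big(wf-w\int wf\Big),\qquad\delta=h^\gamma\le h.$$

Apply Lemma 3(iii) to $\varphi(x)=x^jw(x)e^{-i\omega x}$, and use Lemma 3(ii). For small $h$ this gives

$$\tilde F(0)=0,\qquad|\tilde F^{(j)}(\omega)|\le C\delta(1+|\omega|)^\kappa\quad(j=0,1,2),\qquad\|F\|_2^2\ge ch. \tag{A.10}$$

*Proof of (3.2).* By (A.10), $|\tilde F(\omega)|\le C\delta|\omega|(1+|\omega|)^\kappa$. Together with (2.2), this shows that $\tilde q\tilde F$ is absolutely continuous and that

$$\int\frac{(q*F)^2}{q*g_-}\le C\int(1+x^2)(q*F)^2\,dx\le C\big(\|\tilde q\tilde F\|_2^2+\|(\tilde q\tilde F)'\|_2^2\big)\le C\delta^2.$$

The left side is the chi-square divergence for one observation. If $\delta$ is a small multiple of $n^{-1/2}$, the two sample laws are therefore at total variation distance at most $1/2$. Hence

$$\mathcal R_n(\mathcal P_S)\ge ch\ge c'n^{-1/(2\gamma)}.$$

Here $\gamma\ge(1-\eta)2^{2S-2}$, and $\eta$ is arbitrary. This proves (3.2).

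*Proof of (3.3).* Take $\eta=1/2$, so that $1/\gamma\le8\cdot4^{-S}$. Let $T=C_1T_n$ as in Lemma 4, and choose $h$ so that

$$\delta=\exp\{-2(2T/M)^\nu/\nu\}.$$

The function $u=V_T*F$ has integral zero and spectrum in $[-2T,2T]$. By (A.10),

$$(1+x^2)|u(x)|\le C\int(|\tilde u|+|\tilde u''|)\le C\delta T^{\kappa+1}.$$

The inequality $y^k\le k!\,e^y$ gives $(2T/M)^k\le(k!)^{1/\nu}\delta^{-1/2}$. So, by Bernstein's inequality,

$$|u^{(k)}|\le C\delta^{1/2}T^{\kappa+1}M^k(k!)^{1/\nu},\qquad k\ge0.$$

Since $\delta^{1/2}T^{\kappa+1}\to0$, the function $g_-+u$ is a density in $\mathcal P_S(\nu,A,M)$ for large $n$.

Its difference from $g_+$ is $F-V_T*F$. By Lemma 4,

$$\|q*(F-V_T*F)\|_1\le\|F\|_1\|q-q*V_T\|_1\le1/n,$$

so the two sample laws are at total variation distance at most $1/2$. Moreover, $\|u\|_2\le ChT^{\kappa+1}=o(\sqrt h)$. Hence

$$\mathcal R_n(\mathcal P_S)\ge ch\ge c\,\delta^{8\cdot4^{-S}},$$

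which gives (3.3) for large $n$. □

Corollary 1 follows from Theorems 2 and 3 with $\bar S=S$.

**Proof of Theorem 4.** Let $T=C_1T_n$, and let $\sigma$ be the unit mass at zero minus the measure with density $V_T$. It has total mass zero, so $\sigma=v(\mu_+-\mu_-)$ with probability measures $\mu_\pm$ and $1\le v\le1+\|V\|_1$.

For any square integrable density $g$, Lemma 4 gives $\|q*g*\mu_+-q*g*\mu_-\|_1\le1/(2n)$. Also $\tilde\sigma(\omega)=1$ for $|\omega|\ge2T$. The two-point bound shows that every estimator has, at one of the densities $g*\mu_\pm$,

$$\operatorname{MISE}\ge c\int_{|\omega|>2T}|\tilde g|^2\,d\omega. \tag{A.11}$$

(a) The lower bound in (4.1) follows from (A.11). For the upper bound, use the estimator with Fourier transform $(\hat p/\tilde q)\mathbf 1_{[-cT_n,cT_n]}$. Its squared bias is at most $H(cT_n)$. By (2.1), its variance is at most $n^{-1/2}$ if $c$ is small and $n$ is large.

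By (4.1) and the monotonicity of $H$, the risk decays polynomially if and only if $H(T)=O(\exp(-c'T^\beta))$ for some $c'>0$. Summing over frequency intervals of unit length shows that this is equivalent to the stated condition.

(b) Let $g=g[\mathbf 1_{(0,\infty)}]$ as in (A.9). Integration by parts gives $\tilde g(\omega)=c_0w(0)/(i\omega)+O(\omega^{-2})$, so the right side of (A.11) is at least $c/T_n$.

Let $R$ be the maximal MISE of a linear estimator $g_n$ over $\mathcal P_S$, and assume that $R$ is finite. Every translate $g_t$ of $g$ lies in $\mathcal P_S$. The mean $b_t$ of $g_n$ under $g_t$ therefore satisfies $\|b_t\|_2^2\le2(R+A)$.

Now consider a mixture $g*\mu$. The squared bias of $g_n$ is at most the $\mu$-average of its squared biases at the $g_t$. Its variance is at most the $\mu$-average of its variances, plus $n^{-1}\sup_t\|b_t\|_2^2$. So its MISE at $g*\mu$ is at most $R+2(R+A)/n$. Comparing this with (A.11) proves (4.2). □
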